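# The Price of Regularized Client Participation: A Lower Bound for All First-Order Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Under regularized participation, each client of a federated system is used exactly once per meta epoch. Malinovsky, Horváth, Burlachenko and Richtárik (2023) showed that this improves the statistical term in the rate of FedAvg. We show that it can make the optimization term polynomially worse, whatever the algorithm. Consider $M$ clients, one per round, with smooth convex losses that share a minimizer, and an average loss with condition number $\kappa\le M$. Independent sampling needs $O(\kappa\ln(1/\varepsilon))$ rounds. We prove that, in high dimension, every randomized first-order method with regularized participation and one pass over the local data needs $\widetilde\Omega(\min\{\kappa^2,M\}\ln(1/\varepsilon))$ rounds. The method may choose the order of the clients and use unlimited memory. The RR-CLI algorithm of Malinovsky et al. attains this bound up to logarithms. We obtain a similar tight result for local data shuffling.

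## 1 Introduction

We study the federated problem

$$\min_{x\in\mathbb R^D} f(x)=\frac1M\sum_{m=1}^M f_m(x),\qquad f_m(x)=\frac1N\sum_{j=1}^N f_m^j(x).$$

In *regularized participation*, a meta epoch consists of $R=M/C$ rounds with disjoint cohorts of $C$ clients. Malinovsky et al. (2023) combine this scheme with one shuffled pass over each client's data. Their bounds for the resulting method, RR-CLI, consist of an optimization term and a statistical term. The optimization term depends on which functions are strongly convex. After $T$ meta epochs, their Theorems 6.1–6.3 give

- $e^{-\Omega(NRT/\kappa)}$ if every $f_m^j$ is strongly convex;
- $e^{-\Omega(RT/\kappa)}$ if every $f_m$ is strongly convex;
- $e^{-\Omega(T/\kappa)}$ if only $f$ is strongly convex.

Sampling with replacement gives $e^{-\Omega(NRT/\kappa)}$ in the second case and $e^{-\Omega(RT/\kappa)}$ in the third. Can a better analysis, or a better algorithm, recover these rates without replacement?

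We show that only part of the gap can be closed. To isolate the optimization term, we let all losses share a minimizer, so that the statistical term vanishes. Lower bounds for this class also hold for every larger class.

## 2 Contributions

- We prove a lower bound for **all randomized first-order methods** that visit each client, and evaluate each data loss, at most once per meta epoch. It needs no span assumption and holds for any number of meta epochs.
- We show that RR-CLI matches this bound up to logarithms when $C=1$. Regularized participation can therefore require $\widetilde\Omega(\sqrt M)$ times as many rounds as independent sampling.
- When every $f_m$ is strongly convex, we determine the optimal exponent up to logarithms for every cohort size.

The table lists the exponent $E$ in the relative squared error $e^{-ET}$, up to constants. We assume $\kappa\ge\kappa_0$, an absolute constant.

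| Strongly convex | Malinovsky et al. | RR-CLI, Theorem 3 | Limit for all methods | With replacement |
|---|---|---|---|---|
| every $f_m$, $\kappa\le N$ | $R/\kappa$ | $R+NR/\kappa^2$ | $\widetilde O(R+NR/\kappa^2)$ | $NR/\kappa$ |
| only $f$, $\kappa\le R$ | $1/\kappa$ | $1+R/\kappa^2$ | $\widetilde O(1+M/\kappa^2)$ | $R/\kappa$ |

## 3 Related Work

### 3.1 Client participation

Wang and Ji (2022) and Cho et al. (2023) give upper bounds for regularized and cyclic participation. Eichner et al. (2019) prove lower bounds for data arriving in a fixed block-cyclic order. A hard instance can be tailored to such an order. Our instance is fixed before the order is drawn.

### 3.2 Random reshuffling

Mishchenko et al. (2020) and Fan et al. (2023) give linear rates under a common minimizer. Liu (2026) shows that reshuffling matches or improves the rate of SGD for smooth convex problems. Our results rule out an analogue for linear rates.

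The lower bounds of Safran and Shamir (2021), Yun et al. (2022) and Cha et al. (2023) concern specific update rules. So do all the lower bounds in the survey of Emmanouilidis (2026). The closest negative results are those of Lai and Lim (2020), who refuted the matrix inequality conjectured by Recht and Ré, and De Sa (2020), who found problems on which reshuffling slows SGD down. To our knowledge, no earlier result shows that sampling without replacement is slower for every algorithm on smooth convex components.

### 3.3 Techniques

Coordinates indexed by subsets of the data, and iterates that record the sample, come from lower bounds on generalization (Feldman, 2016; Amir et al., 2021; Koren et al., 2022). Hiding a chain by a random rotation is standard (Woodworth and Srebro, 2016). Our reduction to spans is in the spirit of Chewi et al. (2023). Our upper bound adapts the swapping argument of Nagaraj et al. (2019), Sherman et al. (2021) and Liu (2026). The main new ingredient is the construction in Appendix B.

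## 4 Notation and Assumptions

We write $[n]=\{1,\dots,n\}$ and $\kappa=L/\mu$. Tildes hide powers of $\ln(MN)$. Methods start from $x_0=0$.

**Assumption 1.** Each $f_m^j$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex. Its minimizer $x_\star$ satisfies $\nabla f_m^j(x_\star)=0$ for all $m,j$.

A *query* $(m,j,x)$ returns $f_m^j(x)$ and $\nabla f_m^j(x)$.

**Definition (pass).** A *pass* is a sequence of queries in which no pair $(m,j)$ occurs twice and the queries to each client are consecutive.

## 5 Description of Methods

In RR-CLI, each client of the cohort starts from the server model and takes one gradient step of size $\gamma$ on each of its losses. We use the server and global step sizes $\eta=\gamma N$ and $\theta=\eta R$, for which the server simply averages the returned models. *Client reshuffling* draws a fresh uniform ordered partition into cohorts in each meta epoch.

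The lower bound covers a much larger class.

**Definition ($T$-phase method).** Such a method runs $T$ phases, each consisting of a fixed finite number of parallel passes. Each query is a measurable function of a random seed, all answers from earlier phases, and the earlier answers in its own pass. The output $\hat x$ is a measurable function of the seed and all answers.

Call a federated method *regularized* if, in each meta epoch, every client participates at most once and queries each of its losses at most once. Listing the clients of each cohort one after another turns a meta epoch into a pass. Thus a regularized method with $T$ meta epochs is a $T$-phase method. This covers momentum, adaptive step sizes, stored control variates, and any random or adaptively chosen order.

## 6 Lower Bounds and Convergence Guarantees

Let $\kappa_0=35000$; we do not optimize constants. Define

$$\Phi(M,N)=\begin{cases}\big(M/\kappa^2+\ln(MN)\big)\ln\kappa,&\kappa<M^{0.6},\\ \ln(MN),&\kappa\ge M^{0.6}.\end{cases}$$

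**Theorem 1.** There is an absolute constant $c$ with the following property. Let $\kappa_0\le\kappa\le M$ and $N,T\ge1$. For every $T$-phase method, there is a finite-dimensional problem satisfying Assumption 1, with $x_\star\ne x_0$, on which

$$\|\hat x-x_\star\|^2\ge e^{-c\,\Phi(M,N)\,T}\|x_0-x_\star\|^2$$

with probability at least $0.99$.

The size of the local datasets enters only logarithmically.

In the hard problem, each gradient carries a mark of the client that produced it. Queries bearing the marks of few clients make little progress. A query bearing the marks of a set $S$ of about $M/\kappa$ clients receives a small extra error, along a direction in which essentially only the clients of $S$ have curvature. They are numerous enough to make $f$ strongly convex, but they have already participated. The error therefore survives until the next meta epoch.

The theorem also applies to the inner level of double shuffling.

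**Corollary 2.** Let $\kappa_0\le\kappa\le N$. For any $M$, $C$ and any regularized method, there is a problem satisfying Assumption 1, with every $f_m$ being $\mu$-strongly convex, on which

$$\|\hat x-x_\star\|^2\ge e^{-c\,\Phi(N,1)\,RT}\|x_0-x_\star\|^2>0$$

after $T$ meta epochs, with probability at least $0.99$.

*Proof.* Apply Theorem 1 with $(N,1)$ in place of $(M,N)$, and give every client the same $N$ functions. Each round is then a phase with $C$ parallel passes. ∎

For the upper bounds, put

$$q(n)=\min\Big\{e^{-n/(16\kappa^2)},\ \big(1+\tfrac{n}{16\kappa}\big)^{-1}\Big\}.$$

**Theorem 3.** Let Assumption 1 hold.

(a) With client reshuffling and $\gamma=1/(NL)$, RR-CLI satisfies $\mathbb E\|x_T-x_\star\|^2\le q(R)^T\|x_0-x_\star\|^2$.

(b) If every $f_m$ is $\mu$-strongly convex, then data reshuffling and $\gamma=1/L$ give the factor $q(N)^{RT}$.

(c) With independent uniform cohorts in (a), the factor is $e^{-RT/(4\kappa)}$. With independent uniform data samples in (b), it is $e^{-NRT/(4\kappa)}$.

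Part (c) is the classical behavior of SGD (Needell et al., 2014), included for comparison. Since $-\ln q(n)=\Omega(n/\kappa^2+\ln(1+n/\kappa))$, solving for $T$ in Theorems 1 and 3 gives the following.

**Corollary 4.** Let $C=1$ and $\kappa_0\le\kappa\le M$, and let $\varepsilon$ be sufficiently small. The optimal worst-case number of rounds in which a regularized method reaches expected relative squared error $\varepsilon$ is

$$\widetilde\Theta\big(\min\{\kappa^2,M\}\ln(1/\varepsilon)\big).$$

If $M^{0.6}\le\kappa\le M^{0.9}$ and $N\le M^{O(1)}$, it is $\Theta(M\ln(1/\varepsilon)/\ln M)$. Independent sampling needs $O(\kappa\ln(1/\varepsilon))$ rounds.

## 7 Conclusion and Future Work

When only the average loss is strongly convex, forbidding clients to return within a meta epoch replaces $\kappa$ by $\min\{\kappa^2,M\}$ in the round complexity, up to logarithms. No first-order method with one local pass avoids this loss.

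Three questions remain open. Our hard problems have dimension exponential in $M$ and $T$, and we do not know whether polynomial dimension suffices. We do not cover clients that evaluate the same loss repeatedly during a visit. Finally, for $C>1$ and $\kappa<\sqrt M$, Theorems 1 and 3(a) can differ by a factor of up to $C$, besides logarithms.

# Appendix

## A Notation and smoothing lemmas

Put $n=MN$ and $\Phi=\Phi(M,N)$. Index the losses by $a\in[n]$, and let $m(a)$ be the client holding loss $a$. Fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For functions with locally Lipschitz gradients, Hessian bounds are meant almost everywhere. They imply the corresponding convexity and smoothness bounds.

**Lemma A.1.** Let $h$ be $C^2$, with $|h|,\|\nabla h\|,\|\nabla^2h\|\le B$ on the unit sphere. Then $\phi(x)=\|x\|^2h(x/\|x\|)$, with $\phi(0)=0$, has a $10B$-Lipschitz gradient, and $\nabla\phi(0)=0$.

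*Proof.* Along a unit-speed line avoiding the origin, write $x=r\omega$ with $\|\omega\|=1$. Then $|r'|\le1$, $|r''|\le1/r$, $(r^2)''=2$ and $\|\omega'\|\le1/r$. From $x''=0$ we get $\|\omega''\|\le3/r^2$. Hence $|\phi''|\le2B+4B+4B$. By homogeneity, $\phi$ is $C^1$ at the origin with zero gradient. ∎

The next lemma makes a function insensitive to tiny coordinates without losing curvature.

**Lemma A.2.** Let $g:\mathbb R^d\to\mathbb R$ satisfy $g(0)=0$, $\nabla g(0)=0$ and $Q\preceq\nabla^2g\preceq I$ for a constant matrix $Q\succeq0$. For every $\zeta>0$, there is a function $\tilde g$ with the same properties such that:

1. $\|\nabla\tilde g-\nabla g\|\le\zeta\sqrt d$ everywhere.
2. If $E$ is a coordinate subspace with $\nabla g(E)\subseteq E$, and $\operatorname{dist}(x,E)\le\zeta$, then $\nabla\tilde g(x)-x\in E$.

*Proof.* The function $h=\frac12\|\cdot\|^2-g$ is convex, with minimum $h(0)=0$. Set

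$$\tilde h(x)=\min_{\|x'-x\|_\infty\le\zeta}h(x'),\qquad \tilde g=\tfrac12\|\cdot\|^2-\tilde h.$$

Then $\tilde h$ is convex, with minimum $\tilde h(0)=0$. If $x'$ attains the minimum for $x$, then

$$\tilde h(x+\Delta)\le h(x'+\Delta)\le\tilde h(x)+\langle\nabla h(x'),\Delta\rangle+\tfrac12\Delta^\top(I-Q)\Delta.$$

Thus $\nabla\tilde h(x)=\nabla h(x')$ and $0\preceq\nabla^2\tilde h\preceq I-Q$. This gives the curvature bounds and claim 1.

For claim 2, the box around $x$ meets $E$. Let $x'$ minimize $h$ on the intersection. Since $\nabla h(x')\in E$, the point $x'$ satisfies the optimality condition on the whole box. Hence $\nabla\tilde g(x)-x=-\nabla h(x')\in E$. ∎

## B A problem that resists one pass

**Lemma B.1.** Let $\kappa_0\le\kappa\le M$. There are $H\ge1$ with $\ln H=O(\Phi)$, a number $0<\zeta\le1/(4H)$, a unit vector $u\in\mathbb R^d$, and functions $\tilde g_1,\dots,\tilde g_n$ on $\mathbb R^d$ with the following properties.

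(a) Each $\tilde g_a$ and its gradient vanish at $0$. With $\mu_0=1/(1280H^2)$,

$$\mu_0I\preceq\nabla^2\tilde g_a\preceq I,\qquad \frac1n\sum_a\nabla^2\tilde g_a\succeq\frac3\kappa I.$$

(b) Put $G_a(v)=\tilde g_a(v-u)-\frac12\|v\|^2$. For a pass $(a_1,v_1),\dots,(a_t,v_t)$, let

$$\Sigma_i=\operatorname{span}\{\nabla G_{a_1}(v_1),\dots,\nabla G_{a_i}(v_i)\}.$$

If $\operatorname{dist}(v_i,\Sigma_{i-1})\le\zeta$ for all $i\le t$, then $\operatorname{dist}(u,\Sigma_t)\ge1/H$.

The rest of this appendix proves the lemma.

### B.1 Parameters

Let $k=\lceil240M/\kappa\rceil$ and $\delta^2=k/M$. Then $k\ge4$ and $240/\kappa\le\delta^2\le241/\kappa\le1/144$. We choose an integer $p\ge1$ with

$$(n+1)\binom{k+p-1}{p}\delta^{2p}\le1,\tag{1}$$

and put

$$Y^2=(n+1)\sum_{i=0}^p\binom{M+i-1}{i}\delta^{2i}.$$

We use the estimate $\sum_{i\ge0}\binom{K+i-1}{i}t^i=(1-t)^{-K}\le e^{2Kt}$, valid for $0\le t\le1/2$. Taking $K=k$ and $t=e\delta^2$ shows that $p=\lceil6k\delta^2+\ln(n+1)\rceil$ satisfies (1). Taking $K=M$ and $t=\delta^4$ gives

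$$Y^2\le(n+1)\,\delta^{-2p}e^{2M\delta^4}.$$

Therefore $\ln Y=O((M/\kappa^2+\ln n)\ln\kappa)$.

Suppose that $\kappa\ge M^{0.6}$ and that $M$ exceeds a suitable absolute constant. Then $k\delta^2\le M^{-0.1}$. Since $\binom{k+p-1}{p}\le k^p$, we may instead take $p=\lceil10\ln(n+1)/\ln M\rceil$, which gives $\ln Y=O(\ln n)$. For bounded $M$, the first choice already gives this. In all cases, $\ln Y=O(\Phi)$.

### B.2 Construction

A point is $x=(y,z)$, with coordinates

- $y_{b,w}$, where $b\in\{0,\dots,n\}$ and $w$ is a word of length at most $p$ over $[M]$;
- $z_{a,S}$, where $a\in[n]$, $S\subseteq[M]\setminus\{m(a)\}$ and $|S|\ge k$.

Let $e_{b,w}$ be the basis vectors of the $y$-coordinates. Put $u=e_{0,\emptyset}$ and $z_a=(z_{a,S})_S$. Define

$$(A_my)_{b,w}=\delta y_{b,w}-y_{b,wm},$$

where $wm$ is $w$ followed by the letter $m$, and the second term is omitted if $|w|=p$. Clearly $\|A_m\|\le1+\delta$. Every nonempty word equals $wm$ for exactly one pair $(w,m)$. The triangle inequality thus gives

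$$\sum_m\|A_my\|^2\ge(\delta\sqrt M-1)^2\|y\|^2\ge\tfrac k4\|y\|^2.\tag{2}$$

Next we detect which clients have marked a vector $\xi=(\xi_{b,w})$. Let $\tau=1/(MY^2)$. For a client $j$, put

$$t_j(\xi)=\sum_b\sum_{w\text{ containing }j}\xi_{b,w}^2,\qquad \vartheta_j=\tfrac\pi2\,\psi\big(t_j(\xi)/\tau\big).$$

For a fixed client $m$ and $S\subseteq[M]\setminus\{m\}$, set

$$\Psi_S(\xi)=\prod_{j\in S}\sin\vartheta_j\prod_{j\notin S\cup\{m\}}\cos\vartheta_j .$$

Over all $S$, these numbers form the unit vector $\bigotimes_{j\ne m}(\cos\vartheta_j,\sin\vartheta_j)$. Let $\Psi(\xi)$ be its restriction to $|S|\ge k$. It has two properties:

- $\Psi_S(\xi)=0$ if $t_j(\xi)=0$ for some $j\in S$.
- $\|\Psi(\xi)\|=1$ if at least $k$ clients $j\ne m$ have $t_j(\xi)\ge\tau$.

On the unit ball, the first and second directional derivatives of $\vartheta_j$ are $O(1/\tau)$ and $O(1/\tau^2)$. By the product rule, those of $\Psi$ have norms $O(M/\tau)$ and $O(M^2/\tau^2)$. Apply Lemma A.1 to $\langle z_a,\Psi(\xi)\rangle$. It shows that

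$$\phi_m(\xi,z_a)=r\,\langle z_a,\Psi(\xi/r)\rangle,\qquad r=\|(\xi,z_a)\|,$$

has a $(1/\lambda)$-Lipschitz gradient, for some $\lambda\le1$ with $1/\lambda=O(M^2/\tau^2)$.

Set

$$H=\frac{(n+1)Y}{\lambda},\qquad \nu=\frac1{8H},\qquad \zeta=\frac{\nu^2}{40H\sqrt d}.$$

Then $\ln H=O(\Phi)$. For a loss $a$, write $m=m(a)$, $\xi=A_my$ and $J=\|(\xi,\nu x,y_{a,\emptyset})\|$. Define

$$\begin{aligned}20\,g_a(x)={}&\Big[\tfrac12\|\xi\|^2+\tfrac12\sum_b\sum_{S\ni m}z_{b,S}^2+\tfrac{\nu^2}2\|x\|^2\Big]\\&+\Big[\tfrac12\|(\xi,z_a)\|^2+\lambda\phi_m(\xi,z_a)\Big]+\tfrac12\big(J-y_{a,\emptyset}\big)^2 .\end{aligned}$$

The first bracket is convex and $1.2$-smooth. The second is convex and $2$-smooth in $(\xi,z_a)$, hence $2.4$-smooth in $x$. The last term is the square of a nonnegative convex function. It is $6$-smooth in $(\xi,\nu x,y_{a,\emptyset})$, hence $14$-smooth in $x$.

Thus $Q_a\preceq\nabla^2g_a\preceq I$, where $20Q_a$ is the Hessian of the first bracket. We have $Q_a\succeq(\nu^2/20)I=\mu_0I$. By (2) and $|S|\ge k$,

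$$\frac1n\sum_aQ_a\succeq\frac{\delta^2}{80}I\succeq\frac3\kappa I.$$

Let $\tilde g_a$ be given by Lemma A.2. This proves (a).

### B.3 Coordinates reached by a pass

Fix a pass as in (b). Order the clients by their time of visit, with unvisited clients last. Call a word *sorted* if it is nondecreasing in this order.

Let $E_0=\operatorname{span}\{u\}$. For $i\ge1$, let $E_i$ be spanned by the coordinates

- $y_{b,w}$, with $b\in\{0,a_1,\dots,a_i\}$ and $w$ a sorted word with no letter later than $m(a_i)$;
- $z_{b,S}$, with $b\in\{a_1,\dots,a_i\}$ and every member of $S$ strictly earlier than $m(b)$.

These subspaces increase with $i$. We claim that $\nabla g_{a_i}(E_i)\subseteq E_i$.

Write $a=a_i$ and $m=m(a)$. The allowed words are closed under taking prefixes and, up to length $p$, under appending $m$. So $A_m$ and $A_m^\top$ preserve the allowed $y$-coordinates. The function $\phi_m$ is even in each $\xi_{b,w}$, so its derivative in that coordinate vanishes where $\xi_{b,w}=0$. If $S$ contains a client later than $m$, then $z_{a,S}=\Psi_S=0$ on $E_i$, so $\partial\phi_m/\partial z_{a,S}=0$. All other terms of $\nabla g_a$ are multiples of $A_m^\top\xi$, of $e_{a,\emptyset}$, or of coordinate projections of $x$. This proves the claim.

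It follows by induction that $\Sigma_i\subseteq E_i$. Indeed, $v_i-u$ is within $\zeta$ of $E_{i-1}\subseteq E_i$, so Lemma A.2 gives

$$\nabla G_a(v_i)=\big[\nabla\tilde g_a(v_i-u)-(v_i-u)\big]-u\in E_i.$$

### B.4 A separating vector

We construct $\Lambda\perp\Sigma_t$ with $\langle\Lambda,u\rangle=1$ and $\|\Lambda\|\le H$. This proves (b).

The $y_{b,w}$-coordinate of $\Lambda$ is $\alpha_b\delta^{|w|}$ if $w$ is sorted, and zero otherwise. Its $z_b$-part is a vector $\beta_b$. We maintain

$$\alpha_0=1,\qquad|\alpha_b|\le1,\qquad\|\beta_b\|\le Y/\lambda .$$

There are $\binom{M+i-1}{i}$ sorted words of length $i$. Hence the $y$-part of $\Lambda$ has norm at most $Y$, and $\|\Lambda\|\le H$.

Initially $\alpha_b=0$ and $\beta_b=0$ for all $b\ge1$. Suppose that $\Lambda\perp\Sigma_{i-1}$, and write $a=a_i$ and $m=m(a)$. We now choose $\alpha_a$ and $\beta_a$. Since loss $a$ has not been queried before, this changes no coordinate in $E_{i-1}$. Orthogonality to $\Sigma_{i-1}$ is therefore preserved.

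Take $\bar v\in\Sigma_{i-1}$ within $\zeta$ of $v_i$. Put $x=\bar v-u\in E_{i-1}$, and evaluate $\xi$ and $J$ at $x$. Since $\langle\Lambda,x\rangle=-1$,

$$J\ge\nu\|x\|\ge\nu/H=8\nu^2.\tag{3}$$

At $x$ we have $y_{a,w}=0$ for all $w$, and $z_a=0$. We also have $z_{b,S}=0$ whenever $m\in S$. This is where we use that clients do not return. Consequently,

$$20\nabla g_a(x)=3A_m^\top\xi+2\nu^2x+\lambda\|\xi\|\Psi-Je_{a,\emptyset},$$

where $\Psi=\Psi(\xi/\|\xi\|)$ occupies the $z_a$-coordinates. That term is zero if $\xi=0$.

The map $\nabla G_a$ is $1$-Lipschitz. So Lemma A.2 gives $\nabla G_a(v_i)=\nabla g_a(x)-\bar v+\Delta$, with $\|\Delta\|\le2\zeta\sqrt d$. Put $\Theta=\langle\Lambda,A_m^\top\xi\rangle$. Then

$$20\langle\Lambda,\nabla G_a(v_i)\rangle=\big[3\Theta+\lambda\|\xi\|\langle\beta_a,\Psi\rangle\big]-\alpha_aJ+\big[20\langle\Lambda,\Delta\rangle-2\nu^2\big].\tag{4}$$

By (3) and the choice of $\zeta$, the last bracket has absolute value at most $3\nu^2\le3J/8$.

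The vector $\xi$ is supported on indices $b\ne a$ and on sorted words $w$ for which $wm$ is also sorted. When $|w|<p$, the two corresponding entries of $\Lambda$ cancel under $A_m$. Hence

$$\Theta=\delta^{p+1}\sum_{b\ne a}\ \sum_{|w|=p}\alpha_b\,\xi_{b,w},\qquad|\Theta|\le\delta Y\|\xi\|.$$

We choose $\beta_a$ so that the first bracket of (4) has absolute value at most $J/2$. If $\xi=0$, take $\beta_a=0$. Otherwise let $V=\{j\ne m:t_j(\xi)\ge\tau\|\xi\|^2\}$.

*Case $|V|\ge k$.* Here $\|\Psi\|=1$. The choice $\beta_a=-3\Theta\Psi/(\lambda\|\xi\|)$ makes the bracket zero, and $\|\beta_a\|\le3\delta Y/\lambda\le Y/\lambda$.

*Case $|V|<k$.* Take $\beta_a=0$. At most $\binom{k+p-1}{p}$ sorted words of length $p$ use only letters of $V\cup\{m\}$. By Cauchy–Schwarz and (1), they contribute at most $\delta\|\xi\|$ to $|\Theta|$. On the other words, $\xi$ has squared norm at most $M\tau\|\xi\|^2=\|\xi\|^2/Y^2$. So they also contribute at most $\delta\|\xi\|$. Thus $3|\Theta|\le6\delta\|\xi\|\le J/2$.

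In every case, (4) is positive at $\alpha_a=-1$ and negative at $\alpha_a=1$. Some $\alpha_a\in[-1,1]$ therefore makes it zero, and then $\Lambda\perp\Sigma_i$. This completes the induction. ∎

## C Chaining the problem across scales

We combine $T+1$ copies of Lemma B.1. Each copy is switched on only near the solution of the preceding ones.

### C.1 Construction

We need a smooth cutoff $s:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$, vanishes on $[P,\infty)$, and satisfies

$$r|s'(r)|+r^2|s''(r)|\le\frac{1-s(r)+\mu_0}{64}.\tag{5}$$

Let $b=\ln(1+1/\mu_0)\ge1$, and define $s$ by

$$1-s(r)+\mu_0=\mu_0\exp\Big(b\,\psi\Big(\frac{\ln(r/2)}{Kb}\Big)\Big).$$

The first two derivatives of the right side with respect to $\ln r$ are $O(1/K)$ times its value. So (5) holds for a large absolute constant $K$, with $P=2(1+1/\mu_0)^K$.

Put $\rho=c_1\mu_0/(PH)$ for a small absolute constant $c_1\le1/8$. Then $\ln(1/\rho)=O(\Phi)$.

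Write $x\in\mathbb R^D$ as $(x^0,\dots,x^T,x^{\rm pad})$, with blocks $x^l\in\mathbb R^d$. Let $x^{<l}$ denote the first $l$ blocks, and let $x^{\ge l}$ denote all other coordinates, including the padding. Define

$$x_\star=(u,\rho u,\dots,\rho^Tu,0),\qquad r_l=\frac{\rho^{l-1}}{2H},$$

$$\chi_l(x)=\psi\Big(2-\frac{2\|x^{<l}-x_\star^{<l}\|}{r_l}\Big),\qquad s_l(x)=s\Big(\frac{\|x^{\ge l}\|}{\rho^l}\Big),$$

$$F_a(x)=\tfrac12\|x\|^2+\sum_{l=0}^T\rho^{2l}\,\chi_l(x)\,s_l(x)\,G_a(x^l/\rho^l).$$

The $l$-th term vanishes outside the closed set

$$\Omega_l=\{x:\|x^{<l}-x_\star^{<l}\|\le r_l,\ \|x^{\ge l}\|\le P\rho^l\}.$$

On $\Omega_{l+1}$ we have $\|x^{<l}-x_\star^{<l}\|\le\rho r_l<r_l/2$ and $\|x^{\ge l}\|\le\rho^l(1+\frac1{2H}+P\rho)<2\rho^l$. Hence $\Omega_{l+1}\subseteq\Omega_l$, and $\chi_l=s_l=1$ on a neighborhood of $\Omega_{l+1}$.

### C.2 Curvature

**Lemma C.1.** The functions $F_a$ satisfy Assumption 1, with $L=3/2$, $\mu=3/(2\kappa)$ and minimizer $x_\star$.

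*Proof.* Near $x_\star$ all cutoffs equal $1$, so

$$F_a(x)=\sum_l\rho^{2l}\tilde g_a(x^l/\rho^l-u)+\tfrac12\|x^{\rm pad}\|^2.$$

Thus $\nabla F_a(x_\star)=0$.

Outside $\Omega_0$, the Hessian is $I$. Otherwise let $l$ be the largest index with $x\in\Omega_l$, and put $\sigma=\chi_ls_l$. Near $x$, earlier cutoffs equal $1$ and later terms vanish. Therefore $\nabla^2F_a=B_a+Z_1+Z_2$. Here $B_a$ is block diagonal, and equals

- $\nabla^2\tilde g_a$ on each block before $l$;
- $(1-\sigma)I+\sigma\nabla^2\tilde g_a$ on block $l$;
- $I$ on the remaining coordinates.

The matrix $Z_2$ collects the terms containing a derivative of $\chi_l$. The matrix $Z_1$ collects the other terms containing a derivative of $s_l$.

For $r\ge\max\{1,\|v\|\}$, we have $|G_a(v)|\le2r^2$ and $\|\nabla G_a(v)\|\le3r$. Take $r=\|x^{\ge l}\|/\rho^l$. Then $Z_1=0$ if $r\le2$. Otherwise (5) gives

$$\|Z_1\|\le6r|s'|+2r^2\big(|s''|+|s'|/r\big)\le\frac{1-s_l+\mu_0}8 .$$

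The matrix $Z_1$ acts only on $x^{\ge l}$. On those coordinates,

$$B_a\succeq(1-\sigma+\sigma\mu_0)I\succeq\tfrac12(1-s_l+\mu_0)I.$$

Hence $\pm Z_1\preceq B_a/4$.

The function $\rho^{2l}s_lG_a(x^l/\rho^l)$ is bounded by $2P^2\rho^{2l}$, and its gradient is bounded by $4P\rho^l$. The first two derivatives of $\chi_l$ are $O(1/r_l)$ and $O(1/r_l^2)$. Thus, for small $c_1$,

$$\|Z_2\|=O\big(\rho PH+(\rho PH)^2\big)\le\mu_0/4,$$

and so $\pm Z_2\preceq B_a/4$.

We conclude that $\frac12B_a\preceq\nabla^2F_a\preceq\frac32B_a$. Finally, $0\preceq B_a\preceq I$. Since $\sigma$ does not depend on $a$, we also have $\frac1n\sum_aB_a\succeq(3/\kappa)I$. ∎

### C.3 Gradients

The gradient of $\chi_l$ lies in the blocks before $l$. The gradient of $s_l$ is a multiple of $x-x^{<l}$. Collecting the multiples of $x$, we can write

$$\nabla F_a(x)=\pi_a(x)\,x+\Gamma_a(x),\tag{6}$$

where $\pi_a(x)$ is a scalar and $\Gamma_a(x)$ has zero padding. Moreover:

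- **(G1)** If $\|x^{\rm pad}\|>P$, then $\Gamma_a(x)=0$.
- **(G2)** If $l<T$ and $x\notin\Omega_{l+1}$, then $\Gamma_a(x)$ lies in blocks $0,\dots,l$. Its block $l$ is a multiple of $\nabla G_a(x^l/\rho^l)$.

## D Proof of Theorem 1

By rescaling, we may take $L=3/2$. Give the method the losses $x\mapsto F_a(Ux)$, where $U$ is a uniformly random orthogonal matrix. Let $\Pi$ be the projection that deletes the padding.

**Lemma D.1.** Fix an integer $K$ and $0<t\le1$. Suppose that an algorithm makes at most $K$ adaptive queries $(a_i,\tilde x_i)$. Put $x_i=U\tilde x_i$ and $\Gamma_i=\Gamma_{a_i}(x_i)$. Except with probability $\frac{4Kd(T+1)}{t^2(D-2K)}$, every query satisfies

$$\operatorname{dist}\big(\Pi x_i,\operatorname{span}\{\Gamma_1,\dots,\Gamma_{i-1}\}\big)\le t\,\|x_i^{\rm pad}\|.\tag{7}$$

*Proof.* Fix the seed. At step $i$, reveal first $U\tilde x_i$ and then $U^{-1}\Gamma_i$. By (6), these determine the answer.

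Let $W_i=\operatorname{span}\{x_1,\Gamma_1,\dots,x_i,\Gamma_i\}$. Each revelation evaluates $U$ or $U^{-1}$ at a vector determined by the past. By invariance of Haar measure, $U$ is therefore conditionally a uniform isometry from $(U^{-1}W_i)^\perp$ to $W_i^\perp$.

Let $\omega_i$ be the normalized component of $x_i$ orthogonal to $W_{i-1}$, or zero if that component vanishes. When nonzero, it is conditionally uniform on the unit sphere of $W_{i-1}^\perp$. Thus $\mathbb E\|\Pi\omega_i\|^2\le d(T+1)/(D-2K)$. By Markov's inequality, $\sum_i\|\Pi\omega_i\|^2\le t^2/4$ except with the stated probability.

The nonzero $\omega_i$ are orthonormal. By induction, $x_i=\Gamma+\omega$ for some $\Gamma\in\operatorname{span}\{\Gamma_1,\dots,\Gamma_{i-1}\}$ and $\omega\in\operatorname{span}\{\omega_1,\dots,\omega_i\}$. On the event above, $\|\Pi\omega\|\le\frac t2\|\omega\|$. It follows that $\|\Pi\omega\|\le t\|\omega^{\rm pad}\|=t\|x_i^{\rm pad}\|$. ∎

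Number the phases $0,\dots,T-1$, and treat the output as a single query in phase $T$. For each pass, consider the sequence formed by all queries of earlier phases followed by that pass. It is generated by a sequential algorithm.

Apply Lemma D.1 to each such sequence, with $t=\zeta\rho^T/P$. The number and lengths of the sequences are bounded independently of $D$. So for large $D$, inequality (7) holds for all of them with probability at least $0.99$. We work on this event.

**Claim.** Every $\Gamma_i$ produced in phase $l<T$ lies in blocks $0,\dots,l$.

Assume the claim for earlier phases, and consider a pass in phase $l$. By (G1), we may discard the queries with $\|x_i^{\rm pad}\|>P$. The remaining queries still form a pass.

Put $v_i=x_i^l/\rho^l$, and define $\Sigma_i$ as in Lemma B.1. We show by induction along the pass that $\operatorname{dist}(v_i,\Sigma_{i-1})\le\zeta$ and $x_i\notin\Omega_{l+1}$.

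The vectors $\Gamma$ from earlier phases vanish on block $l$. By (G2), those from earlier in this pass have block $l$ in $\Sigma_{i-1}$. Projecting (7) onto block $l$ therefore gives $\operatorname{dist}(v_i,\Sigma_{i-1})\le\zeta$. Lemma B.1(b), applied to the preceding queries, now yields

$$\|x_i^l-\rho^lu\|\ge\rho^l(1/H-\zeta)>r_{l+1}.$$

Thus $x_i\notin\Omega_{l+1}$, and (G2) proves the claim.

Finally, let $x=U\hat x$. If $\|x^{\rm pad}\|>P$, then $\|x-x_\star\|\ge1$. Otherwise, the claim and (7) show that block $T$ of $x$ has norm at most $\zeta\rho^T$, so $\|x-x_\star\|\ge\rho^T/2$. Since $\|x_\star\|^2\le2$, in both cases

$$\frac{\|x-x_\star\|^2}{\|x_\star\|^2}\ge\frac{\rho^{2T}}8\ge\rho^{3T}\ge e^{-c\Phi T}.$$

By averaging, some fixed $U$ gives this bound with probability at least $0.99$ over the seed. Lemma C.1 shows that the rotated problem satisfies Assumption 1. ∎

## E Proof of Theorem 3

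Normalize so that $x_\star=0$ and all losses vanish at $0$. A convex $L$-smooth function $h$ with minimum $h(0)=0$ satisfies

$$\langle\nabla h(x),x\rangle\ge h(x)+\frac{\|\nabla h(x)\|^2}{2L},\qquad\|\nabla h(x)\|^2\le2Lh(x),\qquad h(x)\le2h(x')+L\|x-x'\|^2.\tag{8}$$

**Local passes.** Let $\gamma=1/(NL)$, and condition on the data orders. Let $\mathcal T_m$ be the map applied by client $m$. It is nonexpansive and fixes $0$. Put $\mathcal D_m(x)=\|x\|^2-\|\mathcal T_mx\|^2$.

Let $x_j$ be the local iterate at which loss $j$ is evaluated. Summing the decrease over the local steps and using (8),

$$\mathcal D_m(x)\ge2\gamma\sum_jf_m^j(x_j)\ge\frac\gamma L\sum_j\|\nabla f_m^j(x_j)\|^2.$$

By Cauchy–Schwarz, every local iterate is within $\sqrt{\mathcal D_m(x)}$ of $x$. With the last inequality of (8), this gives

$$\|\mathcal T_mx-x\|^2\le\mathcal D_m(x),\qquad f_m(x)\le2L\,\mathcal D_m(x).\tag{9}$$

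**One meta epoch.** Condition on its starting point, and let $x^0,\dots,x^R$ be the server iterates. Put $e_r=\mathbb E\|x^r\|^2$ and $\ell_r=\mathbb E\mathcal D_m(x^r)$, where $m$ occupies any fixed slot of round $r$ or of a later round. By exchangeability, the choice of slot does not matter. Jensen's inequality gives

$$e_{r+1}\le e_r-\ell_r.$$

*First bound.* If $r\le R/(2\kappa)$, the losses of the unused clients sum to at least

$$\tfrac12(M\mu-rCL)\|x^r\|^2\ge\tfrac14M\mu\|x^r\|^2.$$

So (9) gives $\ell_r\ge e_r/(8\kappa)$. There are at least $R/(2\kappa)$ such rounds. Hence $e_R\le e^{-R/(16\kappa^2)}e_0$.

*Second bound.* Let $m$ occupy a slot of round $i<r$. Swap it with a client of round $r$, and call the new iterates $\tilde x$. Nonexpansiveness and (9) give $\mathbb E\|x^r-\tilde x^r\|^2\le4\ell_i$. The swapped schedule is also uniform, so $\mathbb Ef_m(\tilde x^r)\le2L\ell_r$. By (8),

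$$\mathbb Ef_m(x^r)\le4L\ell_r+4L\ell_i.$$

For slots in round $r$ or later, $\mathbb Ef_m(x^r)\le2L\ell_r$. Averaging over all slots gives

$$\frac\mu2e_R\le\frac\mu2e_r\le\mathbb Ef(x^r)\le4L\ell_r+\frac{4L}R\sum_{i<r}\ell_i.$$

Summing over $r<R$ yields $\frac12\mu Re_R\le8L(e_0-e_R)$. Together with the first bound, this gives $e_R\le q(R)e_0$. Iterating over meta epochs proves (a).

For (b), apply (a) to each local pass, with $(N,1,1)$ in place of $(M,C,N)$. Then use Jensen's inequality for the server average.

For (c), independent sampling and (9) give $\ell_r\ge\mathbb Ef(x^r)/(2L)\ge e_r/(4\kappa)$ in every round. The same substitution as in (b) gives the statement for independent data samples. ∎
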